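\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lambdaup}{\overline{\lambda}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Cone Rayleigh Levels under Decreasing Updates:\\
Certified Tracking in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
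\maketitle

\begin{abstract}
We consider a nonsymmetric nonnegative matrix with $m$ nonzero,
polynomially bounded entries that are decreased one at a time.
Its spectral radius, which is its upper cone Rayleigh level, can be
maintained to relative accuracy $\varepsilon$, together with an explicit
positive trial profile, in total time $m^{1+o(1)}/\varepsilon$ beyond
reading the updates. This is optimal under the online matrix--vector
conjecture. The moment at which the level crosses a prescribed cap can be
detected and certified to inverse-polynomial accuracy in total time
$m^{1+o(1)}$. The algorithms are randomized, allow adaptively chosen
updates, and need no irreducibility, spectral gap, or bound on a condition
number. The proof constructs one sparse graph whose negative cycles
indicate, throughout the updates, whether a retained profile is still
accurate.
\end{abstract}

% ================================================================
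\section{Introduction}
% ================================================================

An intervention that weakens a directed network edge by edge needs a
stopping rule. One must know when the spectral radius has fallen far
enough, and have a certificate that it has.
Il'yasov and Valeev \cite{IV} study this question through retained trial
profiles. They find the largest entrywise perturbation that a fixed pair
of profiles tolerates, use the profiles to certify decrease-only
interventions, and leave adaptive recomputation for further work.
We solve the recomputation problem for nonnegative operators and
decrease-only updates, at an essentially optimal cost.

Consider the pencil $B-\lambda G$, where $B\in\R^{N\times N}$ is
nonnegative and $G=\diag(g_1,\ldots,g_N)$ with $g_i>0$.
Positive profiles $u,v$ have the trial values
\[
\ell_B(u)=\min_i\frac{(Bu)_i}{g_iu_i},
\qquad
q_B(v)=\max_j\frac{(B^Tv)_j}{g_jv_j}.
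\]
By the Collatz--Wielandt formula, the upper cone level for the positive
orthant is
\[
\lambdaup_C(B,G)=\inf_{v>0}q_B(v)=\rho(G^{-1}B).
\]
If $B$ is irreducible, this is also the lower level $\sup_{u>0}\ell_B(u)$.

When $B$ decreases, a bound $q_B(v)\le\lambda$ stays true.
The difficulty is to know whether it stays accurate, and a retained lower
profile is too fragile for that purpose.
For example, let $G=I$ and $B=I+N^{-2}\one\one^T$.
If $\ell_B(u)>1/N$, subtract $1$ from the diagonal entry at which $u$ is
largest. This makes $\ell_B(u)\le1/N$.
One can defeat $N-1$ successive profiles in this way while the level stays
in $[1,1+1/N]$.

Our main result, Theorem~\ref{thm:main}, avoids this cost.
For a matrix with $m$ nonzero entries, we maintain a profile $v$ with
$q_B(v)\le e^{\varepsilon}\lambdaup_C(B,G)$ over $Q$ updates in total time
\[
O(Q\log m)+m^{1+o(1)}\varepsilon^{-1}.
\]
If only one cap is monitored, the factor $\varepsilon^{-1}$ disappears,
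even for $\varepsilon=m^{-100}$.
Supervising an entire intervention thus costs little more than reading
the matrix and the updates.

Several lines of work come close to this problem.
Ahmadinejad, Jambulapati, Saberi and Sidford \cite{AJSS} compute the
Perron root of a fixed matrix in almost-linear time, with polylogarithmic
dependence on condition numbers that may be exponentially large.
Algebraic dynamic methods \cite{FS} handle general updates, at a cost
of at least $N^2$ each.
Adil and Saranurak \cite{AS} maintain an approximate top eigenvector of a
positive semidefinite matrix under decreasing rank-one updates.
Their method relies on the symmetric Rayleigh quotient.
For directed graphs, van den Brand et al.\ \cite{BCK} solve decremental
threshold minimum-cost flow in almost-linear time.
This tracks the largest geometric mean of a cycle, which can be smaller
than the spectral radius by a factor of $N$.
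We know of no earlier algorithm that tracks the spectral radius of a
directed graph under deletions in almost-linear total time, even within a
constant factor.

The proof has three components.
\begin{enumerate}
\item \textbf{Transfer of decay certificates.}
Spectral approximation of Eulerian graphs is a statement about quadratic
forms. A Fourier argument shows that it also transfers certificates for
the Perron root after arcs are weakened, however uneven the profiles are
(Theorem~\ref{thm:transfer}).

\item \textbf{Reduction to a negative-cycle test.}
A hierarchy of sampled walks gives a graph of size $m^{1+o(1)}$.
Its negative cycles measure the \emph{error} of a retained profile within
a factor $m^{o(1)}$, even when that error is polynomially small
(Theorem~\ref{thm:hierarchy}).

\item \textbf{Adaptive recomputation.}
The data structure of \cite{BCK} reports when the last negative cycle
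disappears. Shortest-path potentials then make the matrix well
conditioned, and one linear solve gives a better profile.
\end{enumerate}

The two theorems just named are the new steps. Several of their
ingredients are known.
Alternating powers with sparsification comes from Laplacian solvers
\cite{PengSpielman,CKP}, and our notion of approximation is that of
\cite{CKP}.
Sampling walks outward from an edge appears in \cite{CCLPT,DGGP}.
The sparsification step follows \cite{Chu}, with the spanner bundles of
\cite{Koutis}.
Exponential twisting of a Markov kernel is Davies's method \cite{Davies}.
Restarting a walk at favourable points resembles the splitting algorithms
of \cite{AV}.

Section~\ref{sec:main} states the theorem and the results we quote.
Sections~\ref{sec:transfer}--\ref{sec:algorithm} develop the three
components, and Section~\ref{sec:lower} proves conditional optimality.

% ================================================================
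\section{Certified tracking of the upper cone level}
\label{sec:main}
% ================================================================

\subsection{Update model and main theorem}

Fix a constant $c_0\ge1$. Let $m$ bound both $N$ and the number of nonzero
entries of the initial matrix $B$.
An \emph{update} replaces one entry by a smaller nonnegative number.
There are $Q\le m^{c_0}$ updates. They arrive online and may depend on all
earlier outputs.
The $g_i$ and the nonzero entries of $B$ always lie in $[m^{-c_0},m^{c_0}]$.

Time counts arithmetic operations on real numbers, including $\exp$,
$\log$, and rounding of polynomially bounded numbers.
Profiles are stored through their logarithms.
Implicit constants may depend on $c_0$.
Since $m$ is only an upper bound, we may assume that it is large.

\begin{theorem}[Certified tracking]
\label{thm:main}
Let $m^{-c_0}\le\varepsilon\le1$. There are randomized algorithms with the
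following guarantees, which hold with probability at least $1-m^{-c_0}$.
\begin{enumerate}
\item[(i)] Initially and after each update, the first algorithm either
reports correctly that $\lambdaup_C(B,G)=0$, or holds a number $\lambda$
and an explicit profile $v>0$ with
\[
e^{-\varepsilon}\lambda\le\lambdaup_C(B,G)\le q_B(v)\le\lambda.
\]
Its total time is $O(Q\log m)+m^{1+o(1)}\varepsilon^{-1}$.
\item[(ii)] The second algorithm is given a cap
$\Lambda\in[m^{-c_0},m^{c_0}]$. If it stops, it returns a profile $v>0$
with $q_B(v)\le\Lambda$. It stops no later than the first moment at which
$\lambdaup_C(B,G)<e^{-\varepsilon}\Lambda$.
Its total time is $O(Q\log m)+m^{1+o(1)}$.
\end{enumerate}
\end{theorem}

We work with $A=G^{-1}B^T$. Then $\lambdaup_C(B,G)=\rho(A)$, and
$q_B(v)\le\lambda$ means $Av\le\lambda v$.
A positive entry $A_{ab}$ is viewed as an arc $a\to b$.

\subsection{Results used in the proof}

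\begin{enumerate}
\item[(T1)] \emph{Negative cycles.}
Let a directed graph with $m^{1+o(1)}$ arcs and integer lengths of size
$m^{O(1)}$ undergo $m^{1+o(1)}$ deletions and length increases.
One can report after each change whether a negative cycle exists, in total
time $m^{1+o(1)}$. This is \cite[Theorem~1.6]{BCK} with unit capacities,
zero demands and threshold $-1$.
If there is no negative cycle, the distances from one source can be
computed in time $m^{1+o(1)}$ \cite{BNW}.

\item[(T2)] \emph{Well-conditioned $M$-matrices} \cite[Theorem~2]{AJSS}.
Let $M\ge0$ have at most $m$ nonzero entries and $\rho(M)<1$, and let the
entries of $(I-M)^{-1}$ be at most $m^{O(1)}$.
In time $m^{1+o(1)}$ one can find $x$ with
$\|(I-M)x-\one\|_\infty\le1/2$.
In particular, $Mx\le x$ and $1/2\le x_a\le m^{O(1)}$.

\item[(T3)] \emph{Short cycles and spanners.}
The edges of an undirected multigraph on at most $m$ vertices can be split
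into cycles of length at most $h=m^{o(1)}$ and at most $m^{1+o(1)}$
remaining edges, in almost-linear time \cite{Chu}.
Ball growing finds, in linear time, a subgraph with $O(m)$ edges in which
the ends of every edge are at distance $O(\log m)$ \cite{PelegSchaffer}.
We call this subgraph a spanner.

\item[(T4)] \emph{Berger's power inequality} \cite{Pearcy}.
If $|(u,Mu)|\le r\|u\|^2$ for all complex $u$, then $\|M^t\|\le2r^t$.

\item[(T5)] \emph{Concentration of forms.}
Let $\cE$ be a positive semidefinite form on $\C^N$, with $N\le e^L$ and
$L\ge1$. Let $(F_i,T_i)$ be independent pairs of random sesquilinear forms,
with $T_i$ positive semidefinite. Suppose that
\[
|F_i(u)|\le T_i(u)\le r\,\cE(u),\qquad
\sum_i\E T_i(u)\le S\,\cE(u),\qquad rL\le S.
\]
With probability at least $1-e^{-2L}$,
$|\sum_i(F_i-\E F_i)(u)|\le O(\sqrt{rSL})\,\cE(u)$ for all $u$.
This follows from the matrix Bernstein inequality \cite{Tropp}, applied to
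the positive semidefinite forms $T_i$, $T_i+\operatorname{Re}F_i$ and
$T_i+\operatorname{Im}F_i$.
\end{enumerate}
The outputs of the randomized routines in (T1)--(T3) can be checked.
Repetition makes their failure probability smaller than any fixed inverse
power of $m$.

% ================================================================
\section{Decay certificates and their transfer between networks}
\label{sec:transfer}
% ================================================================

\subsection{Networks, costs and decay certificates}

Fix a sufficiently large integer $L$ and a probability vector
$d\in\R^N$ with all $d_a\ge e^{-L}$. In particular, $N\le e^L$.
Inner products and norms without a subscript refer to $\ell^2(d)$.

A \emph{network} $X$ is a finite family of arcs $e\colon e^-\to e^+$ with
weights $w_e>0$, such that the weight leaving each vertex $a$ and the
weight entering it both equal $d_a$.
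Loops and parallel arcs are allowed.
For a vector $y$, write $\nabla_ey=y_{e^+}-y_{e^-}$.
A \emph{cost} assigns $c_e\in[0,\infty]$ to each arc and defines the
substochastic matrix
\[
(P_c)_{ab}=\sum_{e\colon a\to b}\frac{w_e}{d_a}\,e^{-c_e}.
\]
We say that $y\in\R^N$ \emph{certifies the rate} $\theta$ for $(X,c)$ if
\begin{equation}
\label{eq:cert}
(P_c^t)_{ab}\le e^{L-\theta t+y_a-y_b}
\qquad\text{for all }a,b\text{ and all integers }t\ge0.
\end{equation}
For the \emph{twisted matrix} $M_{ab}=(P_c)_{ab}e^{y_b-y_a}$, this reads
$(M^t)_{ab}\le e^{L-\theta t}$.

\begin{lemma}[Scaling and finite horizons]
\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $r\ge1$. If \eqref{eq:cert} holds with $rL$ in place of
$L$, then $y/r$ certifies the rate $\theta/r$.
\item[(ii)] If \eqref{eq:cert} holds for $t\le T$, where $T$ is an integer
with $T\theta\ge4L$, then $y$ certifies the rate $\theta/2$.
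\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $(P_c^t)_{ab}\le(P_c^t)_{ab}^{1/r}$.
In (ii), the row sums of $M^T$ are at most
$e^{2L-\theta T}\le e^{-\theta T/2}$.
Write $M^t=(M^T)^nM^s$ with $0\le s<T$.
\end{proof}

Put $\kappa(c)=1-e^{-c}$. The \emph{loss vector} of $(X,c)$ is
$\beta(X,c)=(\beta^++\beta^-)/2\in[0,1]^N$, where
\[
\beta^+_a=\frac1{d_a}\sum_{e^-=a}w_e\kappa(c_e),\qquad
\beta^-_a=\frac1{d_a}\sum_{e^+=a}w_e\kappa(c_e).
\]
A vector $Z\in\R^N$ is added to a cost at the tails of the arcs:
$(c+Z)_e=c_e+Z_{e^-}$.

For fixed $a,b,t$, set
\[
D(c)=D^t_{ab}(c)=-\log(P_c^t)_{ab}.
\]
This is minus the logarithm of a sum of exponentials of linear functions.
Hence $D$ is concave and nondecreasing, also when negative values of $c$
are allowed.
For $c\ge0$ we have $D(c)\ge0$, and Jensen's inequality gives
$D(rc)\le rD(c)$ for $r\ge1$.

\begin{lemma}[Adding the loss vector]
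\label{lem:loss}
For $\beta=\beta(X,c)$, we have $D(c+\beta)\le2D(c)+L$.
\end{lemma}

\begin{proof}
The row sums of $P_{c-\beta^+}$ are $e^{\beta^+_a}(1-\beta^+_a)\le1$.
Hence $D(c-\beta^+)\ge0$.
Similarly, $W=P_c\diag(e^{\beta^-})$ satisfies $d^TW\le d^T$, so
$(W^t)_{ab}\le e^L$.
Since $P_{c-\beta^-}=\diag(e^{\beta^-})W\diag(e^{-\beta^-})$, we get
$D(c-\beta^-)\ge-L-1$.
Concavity gives first $D(c-\beta)\ge-L$ and then
$2D(c)\ge D(c+\beta)+D(c-\beta)\ge D(c+\beta)-L$.
\end{proof}

\subsection{Transfer under spectral approximation}

For $u\in\C^N$, define
\[
\cL_X(u)=-\sum_ew_e\,\overline{u_{e^-}}\,\nabla_eu,\qquad
\cE_X(u)=\operatorname{Re}\cL_X(u)=\frac12\sum_ew_e|\nabla_eu|^2.
\]
The last identity holds for every weighted graph that is \emph{balanced},
that is, has equal incoming and outgoing weight at each vertex.
Loops affect neither form.
Two networks $X,Y$ are \emph{similar} if
\begin{equation}
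\label{eq:similar}
|\cL_X(u)-\cL_Y(u)|\le\eta\min\{\cE_X(u),\cE_Y(u)\}
\qquad\text{for all }u\in\C^N.
\end{equation}
Here $\eta>0$ is an absolute constant, fixed in the next proof.
Similarity does not involve costs, so it can be arranged before any update
is known.

\begin{theorem}[Transfer of certificates]
\label{thm:transfer}
There is $K=\Theta(L)$ with the following property.
Let $X,Y$ be similar networks with costs $c$ and $c'$, respectively.
Suppose that $y$ certifies a rate $\theta\in[e^{-L},1]$ for $(X,c)$, and that
\begin{equation}
\label{eq:moment}
\sum_{e\in Y}w_e\,e^{\nabla_ey-c'_e}\le e^{3L}.
\end{equation}
Then $y/K$ certifies the rate $\theta/K^2$ for $(Y,c'+\beta(X,c))$.
\end{theorem}

\begin{proof}
Fix $f\ge0$ with $\|f\|=1$. For a function $F$ on the arcs, write
\[
\av{F}_X=\sum_{e\in X}w_ef_{e^-}f_{e^+}F_e,
\qquad\text{so that}\qquad
\av{1}_X+\cE_X(f)=1.
\]
We use the same notation for $Y$.

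\emph{Step 1: a bound on the quadratic form.}
Let $M$ be the twisted matrix of $(X,c)$ and $y$, and $M^*$ its adjoint in
$\ell^2(d)$. Put
\[
p=\sum_{t\ge0}e^{\theta t/2}M^t\one,\qquad
p^*=\sum_{t\ge0}e^{\theta t/2}(M^*)^t\one.
\]
By \eqref{eq:cert}, all their entries lie in $[1,e^{4L}]$.
Also $Mp\le e^{-\theta/2}p$ and $M^*p^*\le e^{-\theta/2}p^*$.
Let $z=y+\frac12\log(p/p^*)$, so that $\|z-y\|_\infty\le2L$.
Set $s=\nabla z-c$ on $X$ and $s=\nabla z-c'$ on $Y$.
The arithmetic--geometric mean inequality gives
\[
\av{e^s}_X\le\frac12\sum_{a,b}d_aM_{ab}
\Bigl(f_a^2\frac{p_b}{p_a}+f_b^2\frac{p^*_a}{p^*_b}\Bigr)\le e^{-\theta/2}.
\]
With $\alpha=1/(10L)$, H\"older's inequality and $\av1_X\le1$ yield
\begin{equation}
\label{eq:step1}
\av{e^{2\alpha s}}_X\le e^{-\alpha\theta}\le1-\alpha\theta/2.
\end{equation}

\emph{Step 2: Fourier transfer.}
Fix a Schwartz function $\psi$ with $0\le\psi(x)\le e^x$ for all $x$ and
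$\psi(x)=e^x$ for $x\le1$. Put $\psi(-\infty)=0$.
Let $x=\alpha\nabla z$ on both networks.
For real $\omega$, the vector $u_a=f_ae^{\mathrm i\omega\alpha z_a}$ satisfies
\[
\cL_X(u)=1-\av{e^{\mathrm i\omega x}}_X,\qquad
\cE_X(u)=\cE_X(f)+\av{1-\cos\omega x}_X,
\]
and likewise on $Y$.
Moreover, $1-\cos\omega x\le2(1+\omega^2)\min\{x^2,1\}$.
Integrating \eqref{eq:similar} against the Fourier transform of $\psi$ gives
\begin{equation}
\label{eq:fourier}
\av{\psi(x)}_Y\le\av{\psi(x)}_X
+O(\eta)\bigl[\cE_X(f)+\av{\min\{x^2,1\}}_X\bigr].
\end{equation}
On $X$ we have $\alpha s=x-\alpha c$. Since $\psi$ is bounded and Lipschitz,
$|\psi(x)-\psi(\alpha s)|=O(\kappa(c))$. The same holds on $Y$ with $c'$.
Furthermore, on $X$,
\[
\min\{x^2,1\}\le6(e^{\alpha s}-1)^2+4\kappa(c).
\]
Put $\Omega=\av{\kappa(c)}_X+\av{\kappa(c')}_Y$.
If $\eta$ is a small enough absolute constant, \eqref{eq:fourier} implies,
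for an absolute constant $C$,
\begin{equation}
\label{eq:step2}
\begin{aligned}
\av{\psi(\alpha s)}_Y
&\le\av{e^{\alpha s}}_X
+\tfrac12\bigl[\cE_X(f)+\av{(e^{\alpha s}-1)^2}_X\bigr]+C\Omega\\
&=\tfrac12+\tfrac12\av{e^{2\alpha s}}_X+C\Omega.
\end{aligned}
\end{equation}

\emph{Step 3: removing the cutoff.}
We have $f_af_b\le e^L$, so \eqref{eq:moment} gives $\av{e^s}_Y\le e^{8L}$.
The difference $e^{\alpha s}-\psi(\alpha s)$ vanishes unless $s>10L$, and
then it is at most $e^{1-10L}e^s$.
Its total contribution is at most $e^{1-2L}\le\alpha\theta/8$.
Together with \eqref{eq:step1} and \eqref{eq:step2}, this shows
\begin{equation}
\label{eq:step3}
\av{e^{\alpha s}}_Y\le1-\alpha\theta/8+C\Omega.
\end{equation}

\emph{Step 4: absorbing the costs.}
Write $\beta=\beta(X,c)$, $c''=c'+\beta$, and
\[
\Xi=1-\av{e^{-c''}}_Y=\cE_Y(f)+\av{\kappa(c'')}_Y.
\]
Using $f_a^2\le2f_af_b+(f_a-f_b)^2$ and
$\beta_a\le\min\{1,2\kappa(\beta_a)\}$, we obtain
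\[
\av{\kappa(c)}_X\le\sum_ad_a\beta_af_a^2
=\sum_{e\in Y}w_e\beta_{e^-}f_{e^-}^2
\le4\av{\kappa(c'')}_Y+2\cE_Y(f).
\]
Hence $\Omega\le5\Xi$.
Let $\sigma=1/(1+5C)$ and $K=1/(\sigma\alpha)$.
On $Y$ we have $\nabla z/K-c''\le\sigma\alpha s-(1-\sigma)c''$.
Convexity of the exponential and \eqref{eq:step3} give
\[
\av{e^{\nabla z/K-c''}}_Y
\le\sigma\Bigl(1-\frac{\alpha\theta}8+5C\Xi\Bigr)+(1-\sigma)(1-\Xi)
=1-\frac{\theta}{8K}.
\]
The left side is $(f,M'f)$, where $M'$ is the twisted matrix of
$(Y,c'')$ and $z/K$. The vector $z$ does not depend on $f$.
Since $M'\ge0$, the same bound holds for $|(u,M'u)|$ with $u$ any complex
unit vector.
By (T4), $((M')^t)_{ab}\le2e^{L/2}e^{-\theta t/(8K)}$.
Replacing $z$ by $y$ costs a factor $e^{4L/K}\le2$, which proves the claim.
\end{proof}

% ================================================================
\section{Reduction to a negative-cycle test}
\label{sec:hierarchy}
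% ================================================================

From now on, $L$ is a large constant multiple of $\log m$, rounded to an
integer, and
\[
k=\lceil e^{\sqrt{\log m}}\rceil.
\]
Thus $k=m^{o(1)}$, and $k$ exceeds every fixed power of $L$.
We shall repeatedly speed up the walk by a factor $k$ and lose only a power
of $L$ each time.

\subsection{Sparse networks of long walks}

For a network $X$, let $X^t$ have one arc for each walk
$\gamma=(e_1,\ldots,e_t)$. The arc joins the ends of $\gamma$ and has weight
$d_{e_1^-}\prod_iw_{e_i}/d_{e_i^-}$. We write $|\gamma|=t$.
The network $X^0$ has an empty walk of weight $d_a$ at each vertex $a$.
Costs extend to walks by addition. Define
\[
\overline X=\tfrac12X^k+\tfrac14X+\tfrac14X^0,\qquad
\chi(x)=\tfrac12x^k+\tfrac14x+\tfrac14.
\]
If $M$ is a twisted matrix of $(X,c)$, the corresponding twisted matrix of
$(\overline X,c)$ is $\chi(M)$.
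The network $\overline X$ is never formed.

\begin{lemma}[Sampling a child]
\label{lem:child}
Let $X$ have $n$ arcs, with weights that are multiples of $1/U$, where
$4k^5U\le e^L$.
A randomized procedure runs in time $(n+m)m^{o(1)}$ and succeeds with
probability $1-O(e^{-L})$.
On success it returns a network $Y$ such that:
\begin{enumerate}
\item[(i)] $Y$ is similar to $\overline X$, and its arcs are arcs of
$\overline X$ with new weights;
\item[(ii)] its weights are multiples of $1/(4k^5U)$, and its number of arcs
is at most $m^{1+o(1)}$, a bound independent of $n$.
\end{enumerate}
Conditionally on success, the expected weight of each walk in $Y$ is at
most four times its weight in $\overline X$.
\end{lemma}

\begin{proof}
\emph{Sampling.}
Let $R=k^5$. For each arc $e$ and position $i\le k$, draw $R$ independent
walks from $X^k$ conditioned on $e_i=e$.
To do so, extend $e$ forward and backward by random steps.
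Keep a walk if $i$ is its first position of smallest arc weight, and give it
the weight $w_e/(2R)$.
The expected result is $\frac12X^k$.
A kept walk has weight at most $w_{e'}/(2R)$ for each of its arcs $e'$.

Let $b_e$ be the total weight of the kept walks through $e$, counted with
multiplicity. Its mean is $kw_e/2$, and each trial contributes at most
$kw_e/(2R)$. By Bernstein's inequality, with probability $1-O(e^{-L})$,
\[
|b_e-kw_e/2|\le w_e/4\qquad\text{for all }e.
\]
Abort if this fails. Otherwise add each arc $e$ of $X$ with weight
$w_e/4+kw_e/2-b_e\in[0,w_e/2]$.

The resulting graph is $(\frac14+\frac k2)X$ plus one signed term for each
kept walk: the walk as a single arc, minus its $k$ arcs.
It is therefore balanced.
If the walk $\gamma$ starts at $a$ and has weight $w$, its term contributes
\[
F(u)=w\sum_{e\in\gamma}\overline{(u_{e^-}-u_a)}\,\nabla_eu
\]
to $\cL$, and
\[
|F(u)|\le T(u):=wk\sum_{e\in\gamma}|\nabla_eu|^2\le\frac{k^2}R\cE_X(u).
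\]
The expectations of the forms $T$ add up to $k^2\cE_X$.
The mean of $(\frac14+\frac k2)\cL_X+\sum F$ is $\cL_{\overline X}$.
By (T5), the deviation is at most
$O(\sqrt{L/k})\,\cE_X=o(1)\,\cE_{\overline X}$.

\emph{Sparsification.}
Discard all loops. Split each arc into parallel copies whose weights are
distinct numbers of the form $2^i/(4RU)$.
Process the classes $i=0,1,2,\ldots$ in turn, and let $\cE$ be the form of
the current graph.

In class $i$, ignore orientations and set aside $R'=h^3L^5$ successive
edge-disjoint spanners, with $h$ as in (T3).
The ends of any other arc $e$ of the class are joined by $R'$ edge-disjoint
paths of length $O(L)$. Hence
$w_e|\nabla_eu|^2\le O(L/R')\,\cE(u)$.
Decompose these other arcs into short cycles by (T3), and set the remainder
aside.
Orient each cycle by a fair coin. Double the weights of the arcs that agree
with the orientation, move them to class $i+1$, and delete the others.

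This preserves balance and the expected weight of every walk.
The signed differences $\nabla_eu$ add up to zero around a cycle.
As above, the cycle therefore changes $\cL(u)$ by at most
\[
T(u):=h\sum_{e\text{ in the cycle}}w_e|\nabla_eu|^2\le O(h^2L/R')\,\cE(u).
\]
These forms add up to at most $2h\,\cE$.
By (T5), the round changes $\cL$ by at most $O(L^{-3/2})\,\cE$.
Over $O(L)$ rounds, the total error is $o(1)\,\cE_{\overline X}$.

Testing with the indicator of a vertex $a$ shows that its outgoing weight
stays below $(1+o(1))\frac34d_a\le d_a$.
Thus no weight exceeds $1$, and $O(L)$ rounds exhaust all classes.
Each class retains at most $m^{1+o(1)}$ arcs.
Finally, add empty walks to raise the degrees to $d$.

Counting a failed run as weight zero, each nonempty walk has expected weight
at most twice its weight in $\overline X$.
Conditioning on success at most doubles this bound.
The empty walk at $a$ has weight at most $d_a$, against $d_a/4$ in
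$\overline X$.
\end{proof}

\subsection{Hops and short-time transition probabilities}

Given a network $X$, draw $20L$ independent random walks of $k$ steps from
each vertex, with transition probabilities $w_e/d_{e^-}$.
The \emph{hops} of $X$ are the nonempty initial segments of these walks,
together with all single arcs of $X$.

\begin{lemma}[Chains of hops]
\label{lem:hops}
Fix a cost $c$ on $X$. With probability at least $1-e^{-L}$, the following
holds for all $y\in\R^N$ and $\vartheta\ge0$.
If $\nabla_\gamma y\le c_\gamma+1-\vartheta|\gamma|$ for every hop $\gamma$,
then
\begin{equation}
\label{eq:short}
(P_c^t)_{ab}\le e^{2+(y_a-y_b-\vartheta t)/3}
\qquad\text{for all }a,b\text{ and }t\le k.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a,b$ and $1\le t\le k$ with $(P_c^t)_{ab}>0$.
For a walk $\gamma$ from $a$ to $a'$ with $|\gamma|\le t$, define
\[
V(\gamma)=e^{-c_\gamma}\,(P_c^{t-|\gamma|})_{a'b}\big/(P_c^t)_{ab}.
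\]
Along a random walk from $a$, this is a martingale with initial value $1$.
Stop at the first time $s<t$ at which some extension by one arc has $V\ge2$.
If there is no such time, stop at $t$.
The stopped value is less than $2$.
Call the walk \emph{useful} if it stops before time $t$ or has $V\ge1/2$ at
time $t$. Optional stopping gives $1\le2\Pr(\text{useful})+1/2$.
So a walk is useful with probability at least $1/4$.
There are at most $e^{3L}$ triples $(a,b,t)$.
With probability at least $1-e^{-L}$, each has a useful sampled walk.

On this event, we show by induction on $t$ that $a$ is joined to $b$ by a
chain of hops with
\begin{equation}
\label{eq:chain}
\sum|\gamma|=t,\qquad\sum(c_\gamma+1)\le3D^t_{ab}(c)+4.
\end{equation}
For $t=0$, take the empty chain.
If the useful walk has $V\ge1/2$ at time $t$, then it is at $b$ and has cost
at most $D^t_{ab}(c)+\log2$. One hop suffices.
Otherwise at most two hops form a nonempty walk $\gamma$ from $a$ to some
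$a'$ with
\[
c_\gamma+D^{t-|\gamma|}_{a'b}(c)\le D^t_{ab}(c)-\log2.
\]
Append the chain from $a'$ to $b$. Since $3\log2>2$, we obtain
\eqref{eq:chain}.
Adding the assumed inequalities along the chain gives
$y_b-y_a+\vartheta t\le3D^t_{ab}(c)+4$, which implies \eqref{eq:short}.
\end{proof}

\subsection{The hierarchy}

Let $X_0$ be a network with at most $3m$ arcs, whose weights are multiples
of $1/U$ for some $U\le m^{O(1)}$. Let $m^{-O(1)}\le\theta\le1$.
Let $J\ge0$ be the least integer with $\theta(k/K^3)^J\ge1$, and put
\[
\theta'=k^{-1}(kK^3)^{-J}.
\]
Then $J=O(\sqrt{\log m})$, so $K^J=m^{o(1)}$.
By minimality, $k^J\le kK^{3J}/\theta$. Consequently,
\begin{equation}
\label{eq:Gamma}
\theta'\ge\theta/\Gamma\qquad\text{with}\qquad\Gamma=m^{o(1)}.
\end{equation}
The numbers $(4k^5)^JU$ and $1/\theta'$ are polynomial in $m$, with
exponents independent of the constant in $L$.
We take $L$ so large that both are at most $e^L$.

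Build a tree of networks of depth $J$ with root $X_0$.
Each internal node $X$ has $10L$ children, drawn independently by
Lemma~\ref{lem:child}. Draw the hops of every node independently.
There are $m^{o(1)}$ nodes, so the construction takes time $m^{1+o(1)}$.
It does not use any costs.

A cost on $X_0$ induces costs on the whole tree.
If $X$ has the cost $c$, then each child of $X$ receives the restriction of
\begin{equation}
\label{eq:childcost}
c^+=c+\beta(\overline X,c).
\end{equation}
The added term records losses that the sampled walks may have missed.
For $\vartheta\ge0$, let $\mathcal S(\vartheta)$ be the following system of
inequalities in one unknown $y\in\R^N$:
\[
\nabla_\gamma y\le
\begin{cases}
c_\gamma+1&\text{for each hop $\gamma$ of an internal node},\\
c_\gamma+1-\vartheta|\gamma|&\text{for each hop $\gamma$ of a leaf}.
\end{cases}
\]
Here $c_\gamma$ and $|\gamma|$ are measured in the node to which the hop
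belongs.

\begin{theorem}[Spectral decay and difference constraints]
\label{thm:hierarchy}
Fix a cost $c$ on $X_0$. With probability at least $1-m^{o(1)}e^{-L}$, both
of the following statements hold.
\begin{enumerate}
\item[(a)] If $\rho(P_c)<e^{-\theta}$, then $\mathcal S(24L/k)$ has a
solution.
\item[(b)] For every solution $y$ of $\mathcal S(12L/k)$, the vector
$y/(3(480K)^J)$ certifies the rate $\theta'$ for $(X_0,c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost of a node is determined before its hops and children are drawn.
At each node we condition on this cost and on the success of the
constructions of its children.
Each event discarded below has probability $O(e^{-L})$, and there are
$m^{o(1)}$ of them. All rates that occur are at least $\theta'\ge e^{-L}$.

\emph{Proof of (a).}
Choose $y$, independently of the tree, with $P_ce^y\le e^{-\theta}e^y$.
It certifies the rate $\theta_0=\theta$ at the root.
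Put $y^{(j)}=y/K^j$ and $\theta_{j+1}=\min\{k\theta_j,1\}/K^3$.
We claim that $y^{(j)}$ certifies $\theta_j$ at every node of depth $j$.

Suppose that this holds for $(X,c)$, with twisted matrix $M$.
Expanding the polynomial $\chi^t$ gives
\[
(\chi(M)^t)_{ab}\le e^L\chi(e^{-\theta_j})^t
\le e^{L-t\min\{k\theta_j,1\}/4}.
\]
So $y^{(j)}$ certifies the rate $\min\{k\theta_j,1\}/4$ for
$(\overline X,c)$. The case $t=1$ shows that
\[
\sum_{\gamma\in\overline X}w_\gamma\,e^{\nabla_\gamma y^{(j)}-c_\gamma}
\le e^{2L}.
\]
For a child $Y$, the corresponding sum has expectation at most $4e^{2L}$.
By Markov's inequality, \eqref{eq:moment} holds with probability at least
$1-4e^{-L}$.
Theorem~\ref{thm:transfer}, applied from $(\overline X,c)$ to $(Y,c)$, proves
the claim for $(Y,c^+)$.

For a sampled hop at depth $j$, the claim gives
$\E\exp(\nabla_\gamma y^{(j)}-c_\gamma+\theta_j|\gamma|)\le e^{2L}$.
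A node has at most $e^L$ sampled hops.
With probability at least $1-e^{-L}$, all of them satisfy
\[
\nabla_\gamma y^{(j)}\le c_\gamma+4L-\theta_j|\gamma|.
\]
Single arcs satisfy this too, by \eqref{eq:cert} with $t=1$ and
$w_e\ge e^{-L}$.
By induction, $\theta_j\ge\min\{\theta(k/K^3)^j,K^{-3}\}$.
Hence $\theta_J\ge K^{-3}\ge96L^2/k$.
All costs are nonnegative, so $y^{(J)}/(4L)$ solves $\mathcal S(24L/k)$.

\emph{Proof of (b).}
We first specify events that do not depend on $y$.
Assume the conclusion of Lemma~\ref{lem:hops} at every node.
Let $(X,c)$ be an internal node with children $Y_1,\ldots,Y_{10L}$, and put
$Z_i=\beta(Y_i,c^+)$.
The loss vector is linear in the weights, so
$\E Z_i\le4\beta(\overline X,c^+)$.
Fix $a,b,t$, and let $D=D^t_{ab}$ refer to $\overline X$.
Concavity, monotonicity and two applications of Lemma~\ref{lem:loss} give
\[
\E D(c+Z_i)\le4D\bigl(c^++\beta(\overline X,c^+)\bigr)
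\le8D(c^+)+4L\le16D(c)+12L.
\]
By Markov's inequality and independence,
\begin{equation}
\label{eq:goodchild}
\min_iD(c+Z_i)\le32D(c)+24L
\end{equation}
fails with probability at most $2^{-10L}$.
We may therefore assume \eqref{eq:goodchild} for all $a,b$ and all
$t\le e^{2L}$.

Now suppose that a vector $y$ satisfies the hop inequalities of $X$ and
certifies a rate $\tau\le1$ for every $(Y_i,c^+)$. We show that
\begin{equation}
\label{eq:up}
y/(480K)\ \text{ certifies the rate }\ \tau/(kK^3)\ \text{ for }(X,c).
\end{equation}
By \eqref{eq:short}, the vector $y/3$ satisfies \eqref{eq:moment} on
$(\overline X,c)$. It certifies $\tau/3$ for each child.
Apply Theorem~\ref{thm:transfer} from $(Y_i,c^+)$ to $(\overline X,c)$.
For every $i$, we get
\[
D(c+Z_i)\ge-L+\frac{\tau t}{3K^2}+\frac{y_b-y_a}{3K}.
\]
Combine this with \eqref{eq:goodchild} and Lemma~\ref{lem:basic}(ii).
It follows that $y/(96K)$ certifies the rate $\tau_1=\tau/(192K^2)$ for
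$(\overline X,c)$.

It remains to return from $\overline X$ to $X$.
Let $M$ be the twisted matrix of $(X,c)$ and $y/(96K)$. We have
\[
(\chi(M)^t)_{ab}\le e^{L-\tau_1t}\quad(t\ge0),\qquad
(M^t)_{ab}\le e^2\quad(t\le k).
\]
The second bound follows from \eqref{eq:short} and $(P_c^t)_{ab}\le1$.
Let $r=e^{-\tau_1/(2k)}$. Then $\chi(r)\ge r^k=e^{-\tau_1/2}$, whereas
$\chi(\rho(M))\le e^{-\tau_1}$. Hence $\rho(M)<r$.
Write $\chi(r)-\chi(x)=(r-x)\chi_1(x)$.
The polynomial $\chi_1$ has degree $k-1$ and nonnegative coefficients with
sum at most $k$. In the identity
\[
(rI-M)^{-1}=\chi_1(M)\,\bigl(\chi(r)I-\chi(M)\bigr)^{-1},
\]
the two factors have entries at most $ke^2$ and $5e^L/\tau_1$.
Their product has entries at most $e^{5L}$.
The Neumann series now gives $(M^t)_{ab}\le e^{5L}r^t$.
Lemma~\ref{lem:basic}(i) proves \eqref{eq:up}.

Finally, let $y$ solve $\mathcal S(12L/k)$.
By \eqref{eq:short} and Lemma~\ref{lem:basic}(ii), $y/3$ certifies the rate
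$1/k$ at every leaf.
The hop inequalities of internal nodes have nonnegative right sides, so they
remain true when $y$ is scaled down.
Applying \eqref{eq:up} at each of the $J$ levels proves (b).
\end{proof}

% ================================================================
\section{Adaptive recomputation and certified control}
\label{sec:algorithm}
% ================================================================

\subsection{Monitoring one retained profile}

\begin{proposition}[One phase]
\label{prop:phase}
Suppose that $Av\le\lambda v$, where $v>0$, $\lambda>0$, and the logarithms
of $v$ and $\lambda$ have size $m^{O(1)}$.
Let $m^{-c_0}\le\theta\le1$.
There is a procedure that reads updates until it decides to stop, and has the
following properties.
\begin{enumerate}
\item[(i)] Whenever it waits for the next update,
$\rho(A)\ge e^{-\theta}\lambda$.
\item[(ii)] When it stops, it returns $v'>0$ with
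$Av'\le e^{-\theta/(4\Gamma)}\lambda v'$ and
$\|\log v'-\log v\|_\infty=O(m\log m)$.
\end{enumerate}
It takes time $m^{1+o(1)}$ plus $O(\log m)$ per update.
Its failure probability can be made smaller than any fixed inverse power
of $m$.
\end{proposition}

\begin{proof}
\emph{The root network.}
The matrix $S_{ab}=A_{ab}v_b/(\lambda v_a)$ is substochastic.
Put $\xi=\theta/m$ and apply (T2) to $e^{-\xi}S^T$.
After scaling the result, we have a vector $\pi$ with
\[
S^T\pi\le e^\xi\pi,\qquad 2m/\xi\le\pi_a\le m^{O(1)}.
\]
Give each arc $a\to b$ of $A$ the integer weight
$\lceil e^{-2\xi}\pi_aS_{ab}\rceil$.
The weights entering and leaving $a$ are each at most
$e^{-\xi}\pi_a+m\le\pi_a$.
Raise both to $\lceil\pi_a\rceil$ by adding at most $2N$ auxiliary arcs,
matching the outgoing and incoming deficits greedily.
Divide all weights by $U=\sum_a\lceil\pi_a\rceil$.
This defines $d$ and $X_0$.

An original arc $a\to b$ has transition probability at least
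$e^{-3\xi}S_{ab}$. Give the auxiliary arcs infinite cost.
At every later time, define the other costs by
\begin{equation}
\label{eq:rootcost}
P_c=e^{-4\xi}S,
\end{equation}
where $S$ is formed from the current $A$ and the retained $v,\lambda$.
These costs are at least $\xi$ and never decrease.
The finite ones are at most $m^{O(1)}$.
Build the hierarchy of Section~\ref{sec:hierarchy} for $X_0$ and $\theta$.

\emph{Maintaining the costs.}
The costs of all hops are computed from those of $X_0$ by an acyclic circuit.
At a node $(X,c)$, the numbers $\sigma_t(a)=-\log(P_c^t\one)_a$ satisfy
\[
\sigma_0=0,\qquad
\sigma_t(a)=-\log\sum_{e^-=a}\frac{w_e}{d_a}\,e^{-c_e-\sigma_{t-1}(e^+)}.
\]
The vector $\beta^+$ of $(\overline X,c)$ equals
$\frac12\kappa(\sigma_k)+\frac14\kappa(\sigma_1)$.
Reversing the arcs gives $\beta^-$.
The remaining gates are the nonnegative linear combinations that form
\eqref{eq:childcost} and the hop costs.
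The circuit has $m^{1+o(1)}$ wires and $\Delta=O(k(J+1))$ layers, counting
the inputs.

Each gate $F$ is nondecreasing and concave, and vanishes at zero.
Hence $F(rx)\le rF(x)$ for $r\ge1$.
Round every input and every gate value upward to a power of $2^{1/\Delta}$.
By induction on the layer, the stored hop costs satisfy
\[
c_\gamma\le\widehat c_\gamma\le2c_\gamma.
\]
Costs at depth $j$ are at least $8^{-j}\xi$, because of the term $\beta$.
A bound $b$ on the finite costs of a node gives the bound $k(b+L)$ on the
finite values computed from them at that node.
So all finite values lie in $[m^{-O(1)},m^{O(1)}]$.
Stored values never decrease, and each therefore changes $O(\Delta\log m)$
times.
Every gate is a function of a sum, which is updated in time $O(\log m)$ when
one term changes.
Apart from reading the updates, the total time is $m^{1+o(1)}$.

\emph{The test.}
Let $H$ be the graph on $\{1,\ldots,N\}$ whose arcs are the hops of finite
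cost, with the integer lengths
\[
\lceil k\widehat c_\gamma\rceil+k
\quad\text{at internal nodes},\qquad
\lceil k\widehat c_\gamma\rceil+k-24L|\gamma|
\quad\text{at leaves}.
\]
Monitor $H$ by (T1). Stop as soon as it has no negative cycle, which may
happen before the first update.
A solution of $\mathcal S(24L/k)$ rules out negative cycles.
While one exists, Theorem~\ref{thm:hierarchy}(a) therefore gives
$\rho(P_c)\ge e^{-\theta}$. With \eqref{eq:rootcost}, this proves (i).

\emph{The new profile.}
When the procedure stops, add a source joined to all vertices by arcs of
length zero, and compute the distances $\phi$ from it.
They lie in $[-24LkN,0]$, and $\phi/(2k)$ solves $\mathcal S(12L/k)$.
Theorem~\ref{thm:hierarchy}(b) gives a vector $y$, with
$\|y\|_\infty\le12LN$, that certifies $\theta'$ for $(X_0,c)$.
Let $M$ be its twisted matrix.
The entries of $(I-e^{\theta'/2}M)^{-1}$ are at most $3e^L/\theta'$.
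So (T2) gives $x$ with $Mx\le e^{-\theta'/2}x$ and $1/2\le x_a\le m^{O(1)}$.
For $v'_a=v_ae^{y_a}x_a$, equations \eqref{eq:rootcost} and
\eqref{eq:Gamma} yield
\[
Av'\le e^{4\xi-\theta'/2}\lambda v'\le e^{-\theta/(4\Gamma)}\lambda v'.
\]

\emph{Adaptive updates.}
The output does not change during a phase.
Consider the updates that would be issued if the phase never stopped.
They are independent of its random choices, and they agree with the actual
updates until it stops.
Apply Theorem~\ref{thm:hierarchy} to these at most $Q+1$ cost vectors.
A union bound, with $L$ a large enough multiple of $\log m$, completes the
proof.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The nonzero entries of $A$ lie in $[m^{-2c_0},m^{2c_0}]$.
Start with $v=\one$ and $\lambda=m^{2c_0+1}$, so that $Av\le\lambda v$.
Run successive phases with fresh randomness.
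After each, replace $v$ by $v'$ and $\lambda$ by
$e^{-\theta/(4\Gamma)}\lambda$. Updates preserve $Av\le\lambda v$.

For (i), use $\theta=\varepsilon$ in every phase.
If the graph of $A$ has a cycle, then $\rho(A)\ge m^{-2c_0}$.
So once $\lambda<m^{-2c_0}$, we report that the level is zero.
This happens after at most $O(\Gamma\varepsilon^{-1}\log m)$ phases.
Until then, Proposition~\ref{prop:phase}(i) gives the required enclosure.

For (ii), put $\delta=\varepsilon+\log(\lambda/\Lambda)$.
Stop and return $v$ when $\delta\le\varepsilon$, that is, when
$\lambda\le\Lambda$. Otherwise run a phase with $\theta=\min\{1,\delta\}$.
While it waits for updates,
$\rho(A)\ge e^{-\delta}\lambda=e^{-\varepsilon}\Lambda$.
Each phase decreases $\delta$ by $\min\{1,\delta\}/(4\Gamma)$.
There are thus $O(\Gamma\log(m/\varepsilon))=m^{o(1)}$ phases.

In both cases the number of phases is polynomial in $m$.
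Hence $\log v$ remains polynomially bounded, and a union bound controls the
failure probability.
Each update is read by one phase, which gives the stated times.
\end{proof}

\subsection{A consequence for resolvent entries}

The accuracy in Theorem~\ref{thm:main}(ii) suffices to monitor sums over
walks. Examples are Katz scores, expected numbers of visits of a killed
Markov chain, and the number of paths between two vertices of an acyclic
graph.

\begin{corollary}[Thresholds for walk sums]
Let $A\ge0$ undergo updates under the assumptions made on $B$, with
$\rho(A)\le1-m^{-c_0}$ initially.
Fix vertices $a,b$, a threshold $\tau\in[m^{-c_0m},m^{c_0m}]$, and
$\varepsilon\in[m^{-c_0},1]$. Write $F=((I-A)^{-1})_{ab}$.
In total time $O(Q\log m)+m^{1+o(1)}$, and with probability at least
$1-m^{-c_0}$, one can stop at a moment when $F\le\tau$, and no later than the
first moment when $F\le e^{-\varepsilon}\tau$.
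\end{corollary}

\begin{proof}
Form $\widehat A$ by adding a new path from $b$ to $a$ with $m$ arcs of
weight $\tau^{-1/m}$. For $0\le s\le s_0=m^{-c_0}/2$, put
\[
F(s)=\sum_{t\ge0}e^{s(m+t)}(A^t)_{ab}.
\]
Decomposing closed walks at their passages through the new path shows that
$\rho(\widehat A)\le e^{-s}$ if and only if $F(s)\le\tau$.
The same holds with strict inequalities.
If $F(0)>0$, then $F(0)\ge m^{-c_0m}$, and Cramer's rule gives
$F(s_0)\le m^{O(m)}$.
Since $\log F(s)$ is convex, $F(s)<e^\varepsilon F(0)$ for
$s=\varepsilon s_0/m^2$. If $F(0)=0$, then $F(s)=0$.
Apply Theorem~\ref{thm:main}(ii) to $\widehat A$ with cap $1$, accuracy $s$,
and a larger constant $c_0$.
\end{proof}

% ================================================================
\section{Optimality of the running time}
\label{sec:lower}
% ================================================================

The online matrix--vector (OMv) conjecture has the following consequence
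\cite{HKNS}. Let an $n\times n$ Boolean matrix $W$ be given, followed by $n$
pairs of Boolean vectors $(x,z)$, one at a time.
No bounded-error algorithm decides for each pair, before seeing the next,
whether $x^TWz>0$, in total time $O(n^{3-\delta})$ for a fixed $\delta>0$.

\begin{proposition}[Conditional lower bounds]
Assume the OMv conjecture, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] No algorithm maintains the number $\lambda$ of
Theorem~\ref{thm:main}(i), for $c_0=4$, in total time
$(Q+m\varepsilon^{-1+\delta})m^{o(1)}$.
\item[(ii)] If entries may also increase, no algorithm decides after each
update whether the level is zero in total time $O((m+Q)^{3/2-\delta})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G=I$. Take vertices $i$ and $j'$ for $i,j\le n$, with an arc $i\to j'$
when $W_{ij}=1$.
For each $t\le n$, add a gadget consisting of vertices $a_t,b_t$, all arcs
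$a_t\to i$ and $j'\to b_t$, and a path of $n$ arcs from $b_t$ to $a_t$.
Give $t$ arcs of this path the weight $n^8$. All other arcs have weight $1$.
Thus $m=\Theta(n^2)$.

Use the gadgets in the order $t=n,\ldots,1$.
Given $(x,z)$, delete $a_t\to i$ when $x_i=0$, and $j'\to b_t$ when $z_j=0$.
Read the estimate, and then delete the rest of gadget $t$.

At the time of reading, $\rho^{\,n+3}=\rho(T)$, where $T_{rs}$ is the total
weight of the walks of length $n+3$ from $a_r$ to $a_s$, for $r,s\le t$.
We have $T_{rs}=\nu_{rs}n^{8s}$, with $0\le\nu_{rs}\le n^2$ and
$\nu_{tt}=x^TWz$.
If $\nu_{tt}>0$, then $\rho(T)\ge n^{8t}$.
Otherwise $T$ is diagonally similar to $(\nu_{rs}n^{4(r+s)})$, whose entries
are at most $n^{8t-2}$. Hence $\rho(T)\le n^{8t-1}$.
The two bounds on $\rho$ differ by a factor $n^{1/(n+3)}>e^{2/n}$ for large
$n$, so accuracy $\varepsilon=1/n$ distinguishes them.
Since $Q=O(n^2)$, this proves (i).

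Part (ii) is the known hardness of dynamic cycle detection \cite{HKNS}.
Use a single gadget, and reset its $2n$ connecting arcs for each pair.
A cycle exists exactly when $x^TWz>0$.
\end{proof}

% ================================================================
\section{Conclusion}
% ================================================================

Under decrease-only updates, the accuracy of a retained upper profile can be
monitored by a negative-cycle test in a graph of almost-linear size.
The potentials that appear when the test fails lead to the next profile.
This gives certified tracking of the Perron root in total time
$m^{1+o(1)}/\varepsilon$, and certified detection of a cap in total time
$m^{1+o(1)}$. Under the OMv conjecture, neither the dependence on
$\varepsilon$ nor the restriction to monotone updates can be removed.

The guarantees are amortized and asymptotic, and the factor $m^{o(1)}$ is far
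from practical. Each returned profile can be checked in linear time.
The claim that it is nearly optimal is probabilistic.
The proof uses nonnegativity throughout and does not cover the separated cone
levels of signed matrices.

It remains open whether the same bounds hold for increasing updates, or for
deterministic algorithms.

\begin{thebibliography}{99}

\bibitem{AS}
D.~Adil and T.~Saranurak,
Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power
method, arXiv:2402.17929, 2024.

\bibitem{AJSS}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi and A.~Sidford,
Perron--Frobenius theory in nearly linear time: positive eigenvectors,
M-matrices, graph kernels, and other applications,
in \emph{Proc. SODA}, 2019; arXiv:1810.02348.

\bibitem{AV}
D.~Aldous and U.~Vazirani,
``Go with the winners'' algorithms, in \emph{Proc. FOCS}, 1994.

\bibitem{BNW}
A.~Bernstein, D.~Nanongkai and C.~Wulff-Nilsen,
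Negative-weight single-source shortest paths in near-linear time,
in \emph{Proc. FOCS}, 2022.

\bibitem{BCK}
J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans,
M.~Probst Gutenberg and S.~Sachdeva,
Almost-linear time algorithms for decremental graphs: min-cost flow and more
via duality, in \emph{Proc. FOCS}, 2024; arXiv:2407.10830.

\bibitem{CCLPT}
D.~Cheng, Y.~Cheng, Y.~Liu, R.~Peng and S.-H.~Teng,
Spectral sparsification of random-walk matrix polynomials,
arXiv:1502.03496, 2015.

\bibitem{Chu}
T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani and J.~Wang,
Graph sparsification, spectral sketches, and faster resistance computation,
via short cycle decompositions, in \emph{Proc. FOCS}, 2018.

\bibitem{CKP}
M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B.~Rao, A.~Sidford and
A.~Vladu,
Almost-linear-time algorithms for Markov chains and new spectral primitives
for directed graphs, in \emph{Proc. STOC}, 2017.

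\bibitem{Davies}
E.~B.~Davies,
Explicit constants for Gaussian upper bounds on heat kernels,
\emph{Amer. J. Math.} \textbf{109} (1987), 319--333.

\bibitem{DGGP}
D.~Durfee, Y.~Gao, G.~Goranci and R.~Peng,
Fully dynamic spectral vertex sparsifiers and applications,
in \emph{Proc. STOC}, 2019; arXiv:1906.10530.

\bibitem{FS}
G.~S.~Frandsen and P.~Sankowski,
Dynamic normal forms and dynamic characteristic polynomial,
\emph{Theoret. Comput. Sci.} \textbf{412} (2011), 1470--1483.

\bibitem{HKNS}
M.~Henzinger, S.~Krinninger, D.~Nanongkai and T.~Saranurak,
Unifying and strengthening hardness for dynamic problems via the online
matrix-vector multiplication conjecture, in \emph{Proc. STOC}, 2015.

\bibitem{IV}
Y.~S.~Il'yasov and N.~F.~Valeev,
Cone Rayleigh levels: finite perturbations and certified control,
arXiv:2608.27122, 2026.

\bibitem{Koutis}
I.~Koutis,
Simple parallel and distributed algorithms for spectral graph
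sparsification, in \emph{Proc. SPAA}, 2014.

\bibitem{Pearcy}
C.~Pearcy,
An elementary proof of the power inequality for the numerical radius,
\emph{Michigan Math. J.} \textbf{13} (1966), 289--291.

\bibitem{PelegSchaffer}
D.~Peleg and A.~A.~Sch\"affer,
Graph spanners, \emph{J. Graph Theory} \textbf{13} (1989), 99--116.

\bibitem{PengSpielman}
R.~Peng and D.~A.~Spielman,
An efficient parallel solver for SDD linear systems,
in \emph{Proc. STOC}, 2014.

\bibitem{Tropp}
J.~A.~Tropp,
User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} \textbf{12} (2012), 389--434.

\end{thebibliography}
\end{document}
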